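# Byzantine-Robust Federated Learning: An Additive Price for Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A server samples $\hat n$ of $n$ clients in each of $T$ rounds to minimize a smooth non-convex loss, and up to $b$ clients are Byzantine. In existing guarantees, the adversary either turns the gradient noise into a non-vanishing error or inflates the $1/\sqrt T$ term of the convergence rate. We show that neither is necessary. For every $\hat n\ge1$, and $b/n$ bounded away from $1/2$, our algorithm attains the standard rate of federated averaging *without* adversaries, plus the single term
$$\frac bn\Big(\zeta^2+\frac{\sigma^2}{K(1+\hat nT/n)}\Big).$$
Here $\zeta^2$ is the heterogeneity, $\sigma^2$ the gradient variance, and $K$ the number of gradients a sampled client computes. The bound holds in expectation, has no logarithmic factor, and uses stateless clients. It improves the best known rate even under full participation, where it is minimax optimal among methods that query one model per round. The main tool is an online aggregation rule whose total error is controlled by the operator norm of the whole history of honest messages.

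## 1 Introduction

The usual defense against Byzantine clients in federated learning (FL) is to aggregate each round's messages with a robust rule. Allouah et al. (2024) analyzed this method, called $\mathsf{FedRo}$, with client subsampling and $K$ local steps. They require a sample large enough that, with high probability, no round contains more than $\hat b<\hat n/2$ Byzantine clients. On that event, the error is that of federated averaging ($\mathsf{FedAvg}$) plus
$$\mathcal O\Big(\frac{\hat b}{\hat n}\Big(\frac{\sigma^2}{K}+\zeta^2\Big)\Big),\qquad\text{where }\frac{\hat b}{\hat n}>\frac bn .$$
They left open whether the noise can be removed from this term. Client momentum has since been shown to remove it (Otsuka et al., 2026), but it multiplies the noise part of the $1/\sqrt T$ term by $\sqrt b$. The same loss occurs under full participation. With a constant fraction of Byzantine clients, the known rates do not improve when clients are added.

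**Key results.** Let $L$ be the smoothness constant and $\Delta_0$ the initial suboptimality. Write $\beta=b/n$, and let $\bar T=\hat nT/n$ be the expected number of rounds in which a given client takes part. Our algorithm, $\mathsf{FedTraj}$, outputs $\hat x$ with (Corollary 1)
$$\mathbb E\|\nabla F(\hat x)\|^2\in\mathcal O\left(\frac{L\Delta_0}{T}+\sqrt{\frac{L\Delta_0}{\hat nT}\Big[\frac{\sigma^2}{K}+\Big(1-\frac{\hat n}{n}\Big)\zeta^2\Big]}+\mathcal E\right),\qquad \mathcal E:=\beta\Big(\zeta^2+\frac{\sigma^2}{K(1+\bar T)}\Big).\tag{1}$$
The hidden constant depends only on a lower bound on $1-2\beta$. There is no condition on $\hat n$ and no conditioning on a good event. The first two terms do not involve $b$, so the linear speedup in $\hat n$ survives a constant fraction of adversaries.

We also show that no algorithm can avoid $\mathcal E$ (Theorem 3). The lower bound is tight up to constants when $\hat n=n$, when $\bar T\ge\ln b$, and when $\hat nT\le n^{1-c}$ for a fixed $c>0$. It is always tight up to a factor $\mathcal O(1+\ln b)$. Thus the noise term of $\mathsf{FedRo}$ is necessary when clients are rarely sampled twice, and decays like $1/\bar T$ when they return often.

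**Comparison with prior work.** The best guarantee we know under partial participation is that of $\mathsf{DeMoA}$ (Otsuka et al., 2026). After one round of full participation, it samples each client independently with probability $\hat n/n$. The table lists the terms that each bound adds to the first two terms of (1), for $K=1$ and order-optimal aggregation rules.

| Result | Participation | Additional error |
|---|---|---|
| Allouah et al. (2024) | $\hat n$ above a threshold | $\frac{\hat b}{\hat n}(\zeta^2+\sigma^2)$ |
| Shi et al. (2025), up to logarithms | $\hat n=n$ | $\beta\zeta^2+\sqrt{\frac{bL\Delta_0\sigma^2}{nT}}$ |
| Otsuka et al. (2026), main terms | any | $\beta\zeta^2+\sqrt{\frac{bL\Delta_0\sigma^2}{\hat nT}}+\frac{nL\Delta_0}{\hat nT}+\frac{\beta\sigma^2}{\sqrt{\bar T}}$ |
| This paper | any | $\beta\zeta^2+\frac{\beta\sigma^2}{1+\bar T}$ |

The square-root term in the second row goes back to Karimireddy et al. (2021, 2022) and Allouah et al. (2023). A Byzantine term of order $1/\sqrt T$ also remains in the analysis of Ruan et al. (2026). Shi et al. prove their rate optimal for methods that see the clients only through a worst-case robust aggregator. Our method is outside that class, and (1) shows that their lower bound does not extend to all algorithms.

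For homogeneous data with almost surely bounded noise, Alistarh et al. (2018) and Allen-Zhu et al. (2021) discard clients according to their accumulated gradients. This gives a factor $\beta^2+1/n$ in place of $\beta+1/n$ under the square root, whereas we obtain $1/n$. Malinovsky et al. (2024) tolerate rounds with a Byzantine majority, but use exact local gradients, which our model does not provide. Otsuka et al. and Ruan et al. also let the heterogeneity grow with the gradient norm, an extension we do not treat.

The closest work in technique is by Kane et al. (2024). They apply the spectral filter of Diakonikolas et al. (2016) to the concatenation of everything each sensor has reported, and name FL as a motivation. For independent sensors with bounded covariance, their total error over $N$ steps is $\mathcal O(\sqrt\beta\log N)$. We take from them the idea of filtering the whole history. A logarithm would be harmful here, since it would multiply the non-vanishing term $\beta\zeta^2$. We remove it by *imputing* the messages of discarded clients through the norm-preserving matrix completion of Parrott (1978) and Davis et al. (1982). We also need a concentration bound for histories that are adaptive, sparse and heavy-tailed.

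**Paper outline.** Section 2 states the problem and Section 3 the algorithms. Section 4 gives the guarantees and Section 5 the lower bounds. The main proofs are in the appendix.

## 2 Problem Statement

The set $\mathcal H\subseteq[n]$ of honest clients is fixed before the run and unknown to the server, and $|\mathcal H|\ge n-b$. Throughout,
$$b\ge1,\qquad \beta=b/n\le(1-\eta)/2\quad\text{for some }\eta\in(0,1).$$
The symbols $\lesssim$, $\mathcal O$ and $\Theta$ hide constants depending only on $\eta$. Honest client $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$ and a data distribution $\mathcal D_i$. The objective is $F=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i$, and $F(x_0)-\inf F\le\Delta_0$ with $\Delta_0>0$.

In each of $T$ rounds, a uniformly random set of $\hat n$ clients is drawn independently of the past. Each sampled honest client draws $K$ fresh independent data points. Sampled Byzantine clients send arbitrary vectors, which may depend on the entire past and on the honest messages of the current round. The server knows who sent each message.

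**Definition 1** (Allouah et al., 2024). An algorithm is *$(n,b,\varepsilon)$-Byzantine resilient* if its output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon$ against every such adversary.

**Assumptions.** We use the three assumptions of Allouah et al. (2024), except that only $F$ needs to be smooth.

**Assumption 1** (Smoothness). $\nabla F$ is $L$-Lipschitz, with $L>0$.

**Assumption 2** (Bounded local noise). For all $i\in\mathcal H$ and $x$, the stochastic gradient $g(x,\xi)$ with $\xi\sim\mathcal D_i$ has mean $\nabla f_i(x)$, and $\mathbb E\|g(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3** (Bounded heterogeneity). For all $x$, $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$.

The server knows these constants. Put $V=\sigma^2/K+\zeta^2$. We assume $V>0$. If $V=0$, replace $\zeta^2$ by $L\Delta_0/T$, which changes (1) by a constant factor.

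## 3 Robust Federated Learning along the Trajectory

**Robust aggregation rule.** An *online rule* receives matrices $Y_0,Y_1,\ldots\in\mathbb R^{n\times d}$, where row $y_{i,t}$ of $Y_t$ belongs to client $i$. It outputs $\hat y_t\in\mathbb R^d$ before seeing $Y_{t+1}$.

For nonempty $A\subseteq[n]$, let $\bar y_{A,t}$ be the mean of the rows in $A$. Let $P_A$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are supported on $A$ and sum to zero. Thus $P_AY_t$ has rows $y_{i,t}-\bar y_{A,t}$ on $A$ and zero rows elsewhere. Write $P=P_{[n]}$. For a matrix, $\|\cdot\|$ is the operator norm and $(\cdot)^+$ is the pseudoinverse.

**Definition 2** (Trajectory robustness). An online rule is *$(n,\tilde b,\kappa,\lambda_0)$-trajectory robust* if, for every $N$, all inputs, and every $G\subseteq[n]$ with $|G|\ge n-\tilde b$,
$$\sum_{t=0}^{N-1}\|\hat y_t-\bar y_{G,t}\|^2\le\frac\kappa n\max\Big\{\lambda_0,\ \big\|P_G[Y_0\ \cdots\ Y_{N-1}]\big\|^2\Big\}.$$

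A rule that is robust in the sense of Allouah et al. (2023), applied step by step, gives such a bound with the *Frobenius* norm. To see why the difference matters, consider an $n\times N$ matrix of independent standard Gaussians. Its squared Frobenius norm is about $nN$, while its squared operator norm is of order $n+N$.

> **Algorithm 1: Filter and complete**
>
> **Input:** an integer $1\le\tilde b<n/2$ and $\lambda_0>0$. Put $\chi=1-2\tilde b/n$.
>
> Initialize $\lambda=\lambda_0$, $A=[n]$, scores $a=0\in\mathbb R^n$, and $n\times n$ matrices $Q=0$ and $M=\lambda P$. On receiving $Y_t$:
>
> 1. Set $Q\leftarrow Q+Y_tY_t^\top$.
> 2. While $\|P_AQP_A\|>\lambda$:
>    - Let $u$ be a top unit eigenvector of $P_AQP_A$ and $\theta=Qu$. Let $\theta_{\rm med}$ be a median of *all* $n$ entries of $\theta$.
>    - Raise the scores $a_i$, $i\in A$, at rates $(\theta_i-\theta_{\rm med})^2$ until one of them reaches $1$. Remove from $A$ every index with score $1$.
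>    - If $n-|A|>(1+\chi/2)\tilde b$, *restart*: set $\lambda\leftarrow4\lambda$, $A\leftarrow[n]$, $a\leftarrow0$.
> 3. If step 2 restarted, set $M\leftarrow\lambda P-P_A(Q-Y_tY_t^\top)P_A$.
> 4. Set $U_t=M(P_AMP_A)^+Y_t$ and $M\leftarrow M-U_tU_t^\top$. Output as $\hat y_t$ the mean of the rows of $Y_t-U_t$ indexed by $A$.

Step 4 in effect fills in the rows outside $A$ so that the completed, centered history keeps operator norm at most $\sqrt\lambda$. The output is the mean of all $n$ completed rows. The state has size $\mathcal O(n^2)$, independently of $d$ and $t$.

**Description of $\mathsf{FedTraj}$.** In a *round at $x$*, each sampled honest client sends the *report* $\frac1K\sum_{k=1}^Kg(x,\xi_k)$. This is the local computation of $\mathsf{FedRo}$ when the client step-size tends to zero with the product of the two step-sizes fixed. The bound in Theorem 1 of Allouah et al. (2024) is itself smallest in that limit. Let $\operatorname{clip}_R$ denote the projection onto the ball of radius $R$ around the origin.

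> **Algorithm 2: $\mathsf{FedTraj}$**
>
> **Input:** $x_0$, $T$, and an integer $1\le m\le T/2$.
>
> Put $s=m\hat n$, $N=\lfloor T/(2m)\rfloor$, $r=6\sqrt{V/\eta}$ and $R_0=\sqrt{2L\Delta_0}$. Start Algorithm 1 with $\tilde b=b+\lfloor\eta b/2\rfloor$ and $\lambda_0=n^2V/s$. For each epoch $t=0,\dots,N-1$:
>
> 1. *Centering.* Run $m$ rounds at $x_t$. Among the closed balls that are centered at one of these $s$ reports and contain more than $s/2$ of them, take a smallest one. Call its center $\tilde c_t$, and set $c_t=\operatorname{clip}_{R_t}(\tilde c_t)$.
> 2. *Estimation.* Run $m$ further rounds at $x_t$. The sums below range over the new reports $g$.
>    - If $\bar T>1$, set $y_{i,t}=\frac ns\sum_{g\text{ sent by }i}(g-c_t)$ for every $i\in[n]$, an empty sum being zero. Pass $Y_t$ to Algorithm 1 and set $\tilde g_t=c_t+\hat y_t$.
>    - If $\bar T\le1$, set $\tilde g_t=c_t+\frac1s\sum_g\operatorname{clip}_{r/\sqrt\beta}(g-c_t)$.
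> 3. *Update.* Set $x_{t+1}=x_t-\frac1{8L}\operatorname{clip}_{R_t}(\tilde g_t)$ and $R_{t+1}=\frac12R_t+2\|c_t\|+2r$.
>
> **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{N-1}$.

The branch $\bar T\le1$ is the centered clipping of Karimireddy et al. (2021). The estimate $\tilde c_t$ is the metric median of Nemirovski and Yudin (see Hsu and Sabato, 2016). The radius $R_t$ limits the damage done by an epoch with a Byzantine majority, much as in stochastic trust-region methods (Blanchet et al., 2019).

## 4 Theoretical Analysis

### 4.1 Robustness of the Aggregation Rule

The first guarantee is deterministic. It therefore applies when the inputs depend on earlier outputs, and when $G$ is chosen in hindsight.

**Theorem 1.** *Algorithm 1 is $(n,\tilde b,\kappa,\lambda_0)$-trajectory robust with*
$$\kappa=\frac{3750}{\chi^3}\cdot\frac{\tilde b}{n}.$$
*Over the whole run, the loop in step 2 is executed at most $n(1+\log_4(\lambda/\lambda_0))$ times, where $\lambda$ is the final threshold.*

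For example, suppose that the concatenated rows in $G$ have empirical covariance at most $I$, and take $\lambda_0=n$. The total error is then $\mathcal O(\sqrt{\tilde b/n})$ for fixed $\chi$. This removes the factor $\log N$ from the bounded-covariance guarantee of Kane et al. (2024).

### 4.2 Convergence of $\mathsf{FedTraj}$

We now state the main result.

**Theorem 2.** *There are constants $s_0$ and $C$, depending only on $\eta$, with the following property. Suppose that Assumptions 1–3 hold, and let $1\le\hat n\le n$. If $m\hat n\ge s_0$, then Algorithm 2 satisfies*
$$\frac1N\sum_{t=0}^{N-1}\mathbb E\|\nabla F(x_t)\|^2\le C\left(\frac{L\Delta_0}{N}+\frac{\sigma^2/K+\zeta^2}{m\hat n}+\frac bn\Big(\zeta^2+\frac{\sigma^2}{K(1+\hat nT/n)}\Big)\right).$$

The condition $m\hat n\ge s_0$ does not involve $T$, and a constant $m$ meets it even for $\hat n=1$.

**Byzantine resilience of $\mathsf{FedTraj}$.** To balance the first two terms, take
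$$m=\left\lceil\max\left\{\frac{s_0}{\hat n},\ \sqrt{\frac{VT}{L\Delta_0\hat n}}\right\}\right\rceil,\tag{2}$$
and return $x_0$ if $T<2m$.

**Corollary 1.** *Under Assumptions 1–3, for all $T,K\ge1$ and $1\le\hat n\le n$, this procedure is $(n,b,\varepsilon)$-Byzantine resilient with $\varepsilon$ as in (1).*

In particular, the number of rounds needed for an error of $\mathcal O(\beta\zeta^2+\varepsilon)$ is
$$\mathcal O\Big(1+\frac{L\Delta_0}{\varepsilon}+\frac{L\Delta_0V}{\hat n\varepsilon^2}+\frac{b\sigma^2}{K\hat n\varepsilon}\Big).$$
The last term is the cost of one robust gradient estimate. The momentum bounds of Section 1 pay it $L\Delta_0/\varepsilon$ times, whereas $\mathsf{FedTraj}$ pays it once.

## 5 On the Optimality of the Rate

Since $\|\nabla F(x_0)\|^2\le2L\Delta_0$, any guarantee can be capped at $2L\Delta_0$ by returning $x_0$. The lower bounds carry a cap of the same order.

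### 5.1 The Byzantine Term

The next result covers every algorithm in the model of Section 2. Clients may keep state, take local steps, or even send their data points to the server. The heterogeneity part is known (Karimireddy et al., 2022). The noise part extends the bound that Karimireddy et al. (2021) proved for permutation-invariant methods.

**Theorem 3.** *Let $X\sim\operatorname{Bin}(T,\hat n/n)$, and let $J\ge1$ be an integer with $b\,\mathbb E(X-J)_+\le J$. For every algorithm, there are a one-dimensional quadratic instance satisfying Assumptions 1–3 and an adversary such that*
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac1{32}\min\Big\{L\Delta_0,\ \beta\max\Big\{\zeta^2,\frac{\sigma^2}{KJ}\Big\}\Big\}.$$

Three choices of $J$ give the tightness claims of Section 1.

- $J=T$ is always valid, and equals $\bar T$ when $\hat n=n$.
- $J=\lceil2\bar T+\ln b\rceil$ is always valid, because $\mathbb E(X-J)_+\le\mathbb Ee^{X-J}\le e^{2\bar T-J}\le1/b$.
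- $J=\lceil1/c\rceil$ is valid when $\hat nT\le n^{1-c}$, because $\mathbb E(X-J)_+\le\mathbb E\binom X{J+1}\le\bar T^{J+1}\le1/n$.

### 5.2 The Minimax Rate

Call an algorithm *single-point* if it accesses the data only through stochastic gradients, and all gradients in a round are evaluated at one point chosen by the server. The server may process the messages in any way. $\mathsf{FedTraj}$ is single-point.

**Corollary 2.** *Suppose that (i) $\hat nb\ge n$ or $\zeta^2\le\sigma^2/K$, and (ii) $\hat n=n$ or $\bar T\ge\ln b$. Over instances of arbitrary dimension, the minimax value of $\mathbb E\|\nabla F(\hat x)\|^2$ among single-point algorithms is*
$$\Theta\left(\min\left\{L\Delta_0,\ \frac{L\Delta_0}T+\sqrt{\frac{L\Delta_0\sigma^2}{K\hat nT}}+\mathcal E\right\}\right).$$
*Both conditions always hold under full participation.*

## 6 Conclusion

When aggregation is robust over the whole trajectory, Byzantine clients add a single term to the standard rate of $\mathsf{FedAvg}$, for every sample size. That term is unavoidable, up to a factor $\mathcal O(1+\ln b)$ in an intermediate range of $\hat nT$.

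We do not claim that the $\zeta^2$ under the square root in (1) is optimal when condition (i) fails. Nor do we claim that $L\Delta_0/T$ is optimal for methods with adaptive local steps. Our constants are large and the server stores two $n\times n$ matrices, so a practical version remains to be developed.

## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Z. Allen-Zhu, F. Ebrahimianghazani, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk, S. Voitovych. Byzantine-robust federated learning: Impact of client subsampling and local updates. ICML, 2024. arXiv:2402.12780.
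- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. INFORMS J. Optim., 2019.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
- C. Davis, W. Kahan, H. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. SIAM J. Numer. Anal., 1982.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
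- D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. SODA, 2024. arXiv:2310.15932.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- G. Malinovsky, P. Richtárik, S. Horváth, E. Gorbunov. Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. NeurIPS, 2024.
- S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.
- K. Otsuka, Y. Takezawa, M. Yamada. Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation. ICML, 2026. arXiv:2509.02970.
- S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. J. Funct. Anal., 1978.
- B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
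- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. SODA, 2009.

# Appendix

## Organization

- Appendix A proves Theorem 2 and Corollary 1, using Theorem 1.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 3 and Corollary 2.

## A Convergence Proof

### A.1 Definitions and notation

Write $\nabla_t=\nabla F(x_t)$ and $D_t=\|c_t-\nabla_t\|$. Sums over $t$ run from $0$ to $N-1$. Let $\mathbb E_t$ condition on the history before epoch $t$, and let $\mathbb E_t'$ condition on the history up to the computation of $c_t$. Put
$$q=e^{-\eta^2s/8},\qquad \Sigma=\sum_t\mathbb E\|\nabla_t\|^2,\qquad \mathcal R=\sum_t\mathbb E\Big[D_t^2\mathbf 1\{D_t>r\}+(\|\nabla_t\|-R_t)_+^2\Big].$$
Both sums are finite, because we always have
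$$\tfrac12R_t\le R_{t+1}\le\tfrac52R_t+2r,\qquad\|\nabla_{t+1}\|\le\|\nabla_t\|+\tfrac18R_t.\tag{3}$$

For the analysis, let every honest client compute a report in every round, independently of the sample. If $g_i$ is the report of client $i$ at $x$, and $c$ is a fixed vector, then Assumptions 2 and 3 give
$$\frac1n\sum_{i\in\mathcal H}\mathbb E\|g_i-c\|^2\le V+\|\nabla F(x)-c\|^2.\tag{4}$$
Let $X_t=\frac1s\sum_g\|g-c_t\|$, summed over the honest reports received in the estimation step. There are at most $s$ of them, so Cauchy–Schwarz and (4) give
$$\mathbb E_t'X_t^2\le V+D_t^2.\tag{5}$$

When $\bar T>1$, we have $\mathbb E_t'y_{i,t}=\nabla f_i(x_t)-c_t$ for $i\in\mathcal H$. We define centered vectors $z_{i,t}$ by
$$y_{i,t}=(\nabla_t-c_t)+h_{i,t}+nz_{i,t},\qquad h_{i,t}=\nabla f_i(x_t)-\nabla_t.\tag{6}$$
Let $Z_t$ have rows $z_{i,t}$, $i\in\mathcal H$, and let $Z=[Z_0\ \cdots\ Z_{N-1}]$.

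### A.2 Skeleton of the proof of Theorem 2

The first two lemmas show that the centering step rarely fails and that its failures are cheap.

**Lemma 1.** *Given the history before epoch $t$, the event $\|\tilde c_t-\nabla_t\|>r$ has probability at most $q$.*

**Lemma 2.** *If $q\le1/50$, then $\mathcal R\le49q\,(8L\Delta_0+64\Sigma+256Nr^2)$.*

With only second moments, $\|Z\|$ may be large. The next two lemmas show that it is small after a few rows are deleted.

**Lemma 3.** *Let $\bar T>1$ and $\Lambda=1536(V+r^2)/s$. There is a random variable $\Phi\ge0$ with $\mathbb E\Phi\le N\Lambda+8\mathcal R$ such that*
$$\|u^\top Z\|^2\le\Lambda\|u\|^2+\Phi\qquad\text{for all }u\in[-1,1]^{\mathcal H}.\tag{7}$$
*Moreover, $\mathbb E\|\mathbf 1^\top Z\|^2\le N\Lambda+12\mathcal R$.*

**Lemma 4.** *Suppose that a matrix $Z$ satisfies (7), and let $0\le k<|\mathcal H|$ be an integer. There is $G\subseteq\mathcal H$ with $|\mathcal H\setminus G|\le k$ whose rows form a matrix $Z_G$ with*
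$$\|Z_G\|^2\le\frac\pi2\Big(\Lambda+\frac\Phi{k+1}\Big).$$

Together with Theorem 1, these lemmas bound the total estimation error.

**Lemma 5.** *In both branches of Algorithm 2,*
$$\sum_t\mathbb E\|\tilde g_t-\nabla_t\|^2\lesssim N(V/s+\mathcal E)+\mathcal R.$$

### A.3 Combining the lemmas (proof of Theorem 2)

Let $\hat g_t=\operatorname{clip}_{R_t}(\tilde g_t)$. Projections are non-expansive, so
$$\|\hat g_t-\nabla_t\|\le\|\tilde g_t-\nabla_t\|+(\|\nabla_t\|-R_t)_+.$$
By smoothness,
$$F(x_{t+1})-F(x_t)\le-\frac{\langle\nabla_t,\hat g_t\rangle}{8L}+\frac{\|\hat g_t\|^2}{16L}=\frac{\|\hat g_t-\nabla_t\|^2-\|\nabla_t\|^2}{16L}.$$
Summing over $t$ gives
$$\Sigma\le16L\Delta_0+2\sum_t\mathbb E\|\tilde g_t-\nabla_t\|^2+2\mathcal R.$$
Suppose that $q\le1/50$. Since $r^2=36V/\eta$, Lemmas 5 and 2 give a constant $C_1$, depending only on $\eta$, such that
$$\Sigma\le C_1\big(L\Delta_0+NV/s+N\mathcal E+qNV+q\Sigma\big).$$
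Choose $s_0$ so that $s\ge s_0$ implies $q\le\min\{1/50,\,1/(2C_1)\}$. The term $C_1q\Sigma$ is then absorbed by the left side. Also, $q\le8/(\eta^2s)$. Dividing by $N$ proves the theorem. ∎

### A.4 Proof of Corollary 1

By (2),
$$\frac{L\Delta_0m}T\le\frac{(1+s_0)L\Delta_0}T+\sqrt{\frac{L\Delta_0V}{\hat nT}},\qquad\frac V{m\hat n}\le\sqrt{\frac{L\Delta_0V}{\hat nT}}.$$
If $T<2m$, then $\|\nabla F(x_0)\|^2\le2L\Delta_0\le4L\Delta_0m/T$. Otherwise $N\ge T/(4m)$ and Theorem 2 applies. In both cases,
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{L\Delta_0}T+\sqrt{\frac{L\Delta_0V}{\hat nT}}+\mathcal E.$$
If $\hat n\le n/2$, this gives (1) because $\zeta^2\le2(1-\hat n/n)\zeta^2$. If $\hat n>n/2$, use $1/\hat n\le2\beta$ together with
$$\sqrt{\frac{L\Delta_0\zeta^2}{\hat nT}}\le\frac{L\Delta_0}T+\frac{\zeta^2}{\hat n}.\tag{8}$$
∎

### A.5 Proofs of the lemmas

**Proof of Lemma 1.** Call a report *good* if it is honest and lies within $r/3$ of $\nabla_t$. Let $p_i$ be the probability that a report of client $i$ is good, so $p_i=0$ for $i\notin\mathcal H$. By (4) and Markov's inequality,
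$$\bar p:=\frac1n\sum_ip_i\ge1-\beta-\frac{9V}{r^2}\ge\frac12+\frac\eta4.$$
Fix $\alpha>0$ and let $S$ be the sample of one round. The number $I$ of good reports in that round satisfies, by Maclaurin's inequality,
$$\mathbb Ee^{-\alpha I}=\mathbb E\prod_{i\in S}(1-p_i+p_ie^{-\alpha})\le(1-\bar p+\bar pe^{-\alpha})^{\hat n}.$$
These counts are independent over the $m$ rounds, so the Chernoff–Hoeffding bound for $\operatorname{Bin}(s,\bar p)$ applies to their sum. Hence more than $s/2$ reports are good, except with probability $e^{-2s(\eta/4)^2}=q$.

In that case, the ball of radius $2r/3$ around any good report contains more than $s/2$ reports. The selected ball therefore has radius at most $2r/3$. It also contains a good report, since two strict majorities intersect. Thus $\|\tilde c_t-\nabla_t\|\le r$. ∎

**Proof of Lemma 2.** Let $I_t$ be the indicator of the event in Lemma 1. If $I_t=0$, then $\min\{R_t,\|\nabla_t\|\}-r\le\|c_t\|\le\|\nabla_t\|+r$. Hence
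$$\tfrac12R_t+2\min\{R_t,\|\nabla_t\|\}\le R_{t+1}\le\tfrac12R_t+2\|\nabla_t\|+4r\qquad\text{if }I_t=0.\tag{9}$$

*The radius is not too large.* By (3) and (9), $R_{t+1}\le(\frac12+2I_t)R_t+2\|\nabla_t\|+4r$. Since $2\mathbb E_t(\frac12+2I_t)^2\le\frac12+12q\le\frac34$,
$$\mathbb E_tR_{t+1}^2\le\tfrac34R_t^2+16\|\nabla_t\|^2+64r^2.$$
Summing gives
$$\sum_t\mathbb ER_t^2\le8L\Delta_0+64\Sigma+256Nr^2.\tag{10}$$

*The radius is rarely too small.* Let $\Psi_t=\|\nabla_t\|^3R_t^{-1}\mathbf 1\{\|\nabla_t\|>R_t\}$. Then $\Psi_0=0$, because $\|\nabla_0\|^2\le2L\Delta_0$. By (3) and (9):

- If $I_t=0$ and $\|\nabla_t\|\le R_t$, then $R_{t+1}\ge\|\nabla_{t+1}\|$, so $\Psi_{t+1}=0$.
- If $I_t=0$ and $\|\nabla_t\|>R_t$, then $\Psi_{t+1}\le\frac25(\frac98)^3\Psi_t\le0.6\,\Psi_t$.
- In every case, $\Psi_{t+1}\le2(\frac98)^3\max\{\|\nabla_t\|,R_t\}^3/R_t\le3(\Psi_t+R_t^2)$.

Thus $\mathbb E_t\Psi_{t+1}\le0.66\,\Psi_t+3qR_t^2$, which gives $\sum_t\mathbb E\Psi_t\le9q\sum_t\mathbb ER_t^2$.

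*Conclusion.* We always have $D_t\le\|\nabla_t\|+R_t$. If $I_t=0$ and $\|\nabla_t\|\le R_t$, then $D_t\le r$ by non-expansiveness. So the quantity inside the $t$-th expectation in $\mathcal R$ is at most $4R_t^2I_t+5\Psi_t$. Hence $\mathcal R\le49q\sum_t\mathbb ER_t^2$, and (10) finishes the proof. ∎

Lemma 3 needs two auxiliary results. The first reduces sampling without replacement to independent rows.

**Lemma 6.** *Let $S$ be a uniform $\hat n$-subset of $[n]$, and let $p=\hat n/n$. Let $(v_i)_{i\in\mathcal H}$ be independent square-integrable vectors, independent of $S$. On an enlarged probability space, there are independent centered vectors $z_i$ with*
$$\mathbb E\big[z_i\mid S,(v_j)_j\big]=\mathbf 1\{i\in S\}v_i-p\,\mathbb Ev_i,\qquad\mathbb E\|z_i\|^2\le12p\,\mathbb E\|v_i\|^2.$$

*Proof.* If $p=1$, take $z_i=v_i-\mathbb Ev_i$. Otherwise $np(1-p)\ge1/2$. Realize $S$ as the indices of the $\hat n$ smallest among $n$ independent uniform variables on $[0,1]$. Let $B$ be the set of indices whose variable is at most $p$. The sets $S$ and $B$ are nested, and $|B|\sim\operatorname{Bin}(n,p)$ is independent of $S$. Put
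$$\nu=\mathbb E(\hat n-|B|)_+=\mathbb E(|B|-\hat n)_+\le\tfrac12\sqrt{np(1-p)}.$$
By symmetry, $\mathbb P(i\in B\mid S)$ equals $1-\nu/(np)$ for $i\in S$, and $\nu/(n(1-p))$ for $i\notin S$. Equivalently,
$$\mathbb E[\mathbf 1\{i\in B\}-p\mid S]=\rho\,(\mathbf 1\{i\in S\}-p),\qquad\rho=1-\frac\nu{np(1-p)}\ge1-\frac1{\sqrt2}.$$
Take $z_i=\rho^{-1}(\mathbf 1\{i\in B\}-p)v_i+p(v_i-\mathbb Ev_i)$. These vectors are independent and centered, and have the stated conditional means. The two summands are uncorrelated and $\rho^{-2}\le12$. Hence $\mathbb E\|z_i\|^2\le(12p(1-p)+p^2)\mathbb E\|v_i\|^2$. ∎

Apply Lemma 6 independently to each of the $m$ estimation rounds, with $v_i=(g_i-c_t)/s$, and add the results. By (4), we obtain the following fact.

> **(★)** Given the history up to $c_t$, the matrix $Z_t$ is a conditional expectation of a matrix with independent centered rows whose second moments sum to at most $12(V+D_t^2)/s$.

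In particular, $\frac1s\sum_g(g-c_t)$, summed over the honest reports, has conditional variance at most $12(V+D_t^2)/s$. The same variance bound holds if each $g-c_t$ is clipped, since clipping does not increase norms.

The second auxiliary result is a sub-Gaussian type of bound. It needs only second moments because the expectation is outside the logarithm. Its proof splits the rows into an $\ell_2$ part and an $\ell_1$ part, in the spirit of Montgomery-Smith (1990).

**Lemma 7.** *Let $W$ have independent centered rows $z_i$, $i\in\mathcal H$, with $\sum_i\mathbb E\|z_i\|^2\le\Lambda/128$. For a probability measure $\mu$ on $\{\pm1\}^{\mathcal H}$, put*
$$\phi_\mu(W)=\Lambda\ln\mathbb E_{w\sim\mu}\exp\big(\|w^\top W\|^2/\Lambda\big).$$
*Then $\phi_\mu$ is convex and $\mathbb E\phi_\mu(W)\le\Lambda$.*

*Proof.* A log-sum-exp of convex functions is convex. By scaling, assume $\Lambda=64$. By Jensen's inequality, we may replace $W$ by $W-W'$ for an independent copy $W'$. So it suffices to treat rows $\epsilon_iz_i$, where the $\epsilon_i$ are independent uniform signs, independent of the $z_i$, and $\sum_i\mathbb E\|z_i\|^2\le1$.

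For $j\ge0$, let $n_j$ count the indices with $\|z_i\|\in(2^{-j-1},2^{-j}]$. Let $\bar n_j=\mathbb En_j$, so that $\sum_j4^{-j}\bar n_j\le4$. Give these indices the weight $\alpha_i=\min\{1,2\bar n_j/n_j\}$. Give all remaining indices the weight $\alpha_i=0$. Then
$$\sum_i\alpha_i^2\|z_i\|^2\le\sum_j2\bar n_j4^{-j}\le8,$$
$$\ell:=\sum_i(1-\alpha_i)\|z_i\|\le\sum_j2^{-j}(n_j-2\bar n_j)_++\sum_i\|z_i\|\mathbf 1\{\|z_i\|>1\}.$$
Each $n_j$ is a sum of independent indicators, and $x_+^2\le e^x$. Thus
$$\mathbb E(n_j-2\bar n_j)_+^2\le e^{(e-1)\bar n_j-2\bar n_j}\le1.$$
The last sum in the bound on $\ell$ has mean at most $1$ and variance at most $1$. By Minkowski's inequality, $\mathbb E\ell^2\le(2+\sqrt2)^2\le12$.

Now fix the $z_i$ and $w$. Put $v_w=\sum_iw_i\epsilon_i\alpha_iz_i$ and $\Omega=\sum_i\alpha_i^2z_iz_i^\top$, so $\operatorname{tr}\Omega\le8$. With $\gamma$ a standard Gaussian vector,
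$$\mathbb E_\epsilon e^{\|v_w\|^2/32}=\mathbb E_\gamma\mathbb E_\epsilon e^{\langle\gamma,v_w\rangle/4}\le\mathbb E_\gamma e^{\gamma^\top\Omega\gamma/32}=\det(I-\Omega/16)^{-1/2}\le\Big(1-\frac{\operatorname{tr}\Omega}{16}\Big)^{-1/2}\le\sqrt2.$$
Finally, $\|w^\top W\|^2\le2\|v_w\|^2+2\ell^2$. Jensen's inequality over the signs gives $\mathbb E\phi_\mu(W)\le64\ln\sqrt2+24\le64$. ∎

**Proof of Lemma 3.** We use a PAC-Bayesian change of measure (see Catoni and Giulini, 2017). Let $\mu_0$ be uniform on $\{\pm1\}^{\mathcal H}$, and put
$$\Phi_t=\Lambda\ln\mathbb E_{w\sim\mu_0}\exp\Big(\frac1\Lambda\sum_{l<t}\|w^\top Z_l\|^2\Big),\qquad\Phi=\Phi_N.$$
Then $\Phi_0=0$ and $\Phi_{t+1}-\Phi_t=\phi_{\mu_t}(Z_t)$, where $\mu_t(w)\propto\exp(\sum_{l<t}\|w^\top Z_l\|^2/\Lambda)$. The measure $\mu_t$ is determined before epoch $t$, and $D_t$ is determined before its estimation step.

- If $D_t\le r$, then (★), Jensen's inequality and Lemma 7 give $\mathbb E_t'\phi_{\mu_t}(Z_t)\le\Lambda$.
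- If $D_t>r$, use $\phi_{\mu_t}(Z_t)\le(\sum_i\|z_{i,t}\|)^2\le(X_t+\mathbb E_t'X_t)^2$. By (5) and $V\le r^2$, this gives $\mathbb E_t'\phi_{\mu_t}(Z_t)\le8D_t^2$.

Summing yields $\mathbb E\Phi\le N\Lambda+8\mathcal R$.

For $u\in[-1,1]^{\mathcal H}$, let $\mu^u$ be the product measure on signs with mean $u$. Bounding the divergence of each coordinate by its chi-square divergence gives $\mathrm{KL}(\mu^u\|\mu_0)\le\|u\|^2$. By Jensen's inequality and the Gibbs variational inequality,
$$\|u^\top Z\|^2\le\mathbb E_{w\sim\mu^u}\|w^\top Z\|^2\le\Lambda\,\mathrm{KL}(\mu^u\|\mu_0)+\Phi.$$
This proves (7). The last claim follows by summing $\mathbb E_t'\|\mathbf 1^\top Z_t\|^2\le12(V+D_t^2)/s$. ∎

**Proof of Lemma 4.** This is a form of Grothendieck–Pietsch row selection (see Tropp, 2009). We give a direct proof. Let $\Gamma=\frac\pi2(\Lambda+\frac\Phi{k+1})$, and suppose that the claim fails.

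We build vectors $u_0,\dots,u_k$, deleting one row at each stage. At stage $j$, only $j\le k$ rows have been deleted. So some unit vector $v$ supported on the remaining rows has $\|v^\top Z\|^2>\Gamma$. Let $u_j$ be the largest nonnegative multiple of $v$ such that $\sum_{l\le j}u_l(i)^2\le1$ for all $i$. Equality holds at some remaining row, and we delete one such row.

Put $\omega_i=(\sum_ju_j(i)^2)^{1/2}\le1$. Then
$$\|\omega\|^2=\sum_j\|u_j\|^2\ge k+1,\qquad\sum_j\|u_j^\top Z\|^2>\Gamma\|\omega\|^2.$$
Let $\gamma_0,\dots,\gamma_k$ be independent standard Gaussians, and set $u(i)=\omega_i\operatorname{sign}(\sum_j\gamma_ju_j(i))$. Then $u\in[-1,1]^{\mathcal H}$, $\|u\|\le\|\omega\|$, and $\mathbb E[\gamma_ju]=\sqrt{2/\pi}\,u_j$. By Bessel's inequality,
$$\mathbb E\|u^\top Z\|^2\ge\frac2\pi\sum_j\|u_j^\top Z\|^2>\Lambda\|\omega\|^2+\Phi.$$
This contradicts (7). ∎

**Proof of Lemma 5.**

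*(i) Case $\bar T>1$.* Apply Lemma 4 with $k=\lfloor\eta b/2\rfloor$, so that $k+1\ge\eta b/2$. The resulting set has $|G|\ge n-\tilde b>n/2$ and $\|Z_G\|^2\lesssim\Lambda+\Phi/b$. The projection $P_G$ removes the common term $\nabla_t-c_t$ in (6), and $\sum_t\sum_{i\in\mathcal H}\|h_{i,t}\|^2\le nN\zeta^2$. Therefore
$$\|P_G[Y_0\ \cdots\ Y_{N-1}]\|^2\le2nN\zeta^2+2n^2\|Z_G\|^2.$$
We have $\tilde b\le2b$, $\chi\ge\eta-\eta\beta\ge\eta/2$ and $\lambda_0\le n^2\Lambda$. So Theorem 1 gives, on every sample path,
$$\sum_t\|\hat y_t-\bar y_{G,t}\|^2\lesssim\beta N\zeta^2+b\Lambda+\Phi.\tag{11}$$

Next, since $\sum_{i\in\mathcal H}h_{i,t}=0$,
$$c_t+\bar y_{G,t}-\nabla_t=\frac1{|G|}\Big(n\sum_{i\in\mathcal H}z_{i,t}-n\sum_{i\in\mathcal H\setminus G}z_{i,t}-\sum_{i\in\mathcal H\setminus G}h_{i,t}\Big).$$
For the second sum, apply (7) with $u=\mathbf 1_{\mathcal H\setminus G}$. For the third, apply Cauchy–Schwarz. This gives
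$$\sum_t\|c_t+\bar y_{G,t}-\nabla_t\|^2\le12\big(\|\mathbf 1^\top Z\|^2+b\Lambda+\Phi+\beta N\zeta^2\big).\tag{12}$$
By (11), (12), Lemma 3 and $\Lambda\lesssim V/s$,
$$\sum_t\mathbb E\|\tilde g_t-\nabla_t\|^2\lesssim\beta N\zeta^2+(N+b)V/s+\mathcal R.$$
Finally, $Ns\ge\hat nT/4$. Hence $bV/s\le4N\beta V/\bar T\le8N\mathcal E$.

*(ii) Case $\bar T\le1$.* Put $\tau=r/\sqrt\beta$. The number of Byzantine reports in the estimation step is a sum of independent hypergeometric variables. Its mean and variance are at most $\beta s$. So the Byzantine contribution to $\tilde g_t-c_t$ has conditional second moment at most
$$(\beta^2+\beta/s)\tau^2=(\beta+1/s)r^2.$$

Suppose that $D_t\le r$. The honest contribution has variance at most $24r^2/s$, by the remark after (★). By (4) and $\|v-\operatorname{clip}_\tau v\|\le\|v\|^2/\tau$, its mean is within $2r^2/\tau=2\sqrt\beta\,r$ of $\frac{|\mathcal H|}n(\nabla_t-c_t)$. That vector is within $\beta r$ of $\nabla_t-c_t$.

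Suppose instead that $D_t>r$. The honest contribution has norm at most $X_t$, and $\mathbb E_t'X_t^2\le2D_t^2$ by (5).

Together, these bounds give
$$\mathbb E_t'\|\tilde g_t-\nabla_t\|^2\lesssim(\beta+1/s)V+D_t^2\mathbf 1\{D_t>r\}.$$
Since $\beta V\le2\mathcal E$ when $\bar T\le1$, summing over $t$ completes the proof. ∎

## B Aggregation (Proof of Theorem 1)

Fix $N$, the inputs and $G$, and let $\Gamma=\|P_G[Y_0\ \cdots\ Y_{N-1}]\|^2$. A *phase* is a maximal part of the execution during which $\lambda$ is constant. Within a phase, $A$ only shrinks.

### B.1 The threshold stays bounded

**Lemma 8.** *Step 2 terminates, and throughout the run $\lambda\le\max\{\lambda_0,\,36\Gamma/\chi^2\}$.*

*Proof.* Consider one pass through the loop at time $t$, with top eigenvalue $\lambda'>\lambda$. Let $Y=[Y_0\ \cdots\ Y_t]$. The scale of $\theta$ does not affect the pass, so replace $\theta$ by $Qu/\sqrt{\lambda'}$. Since $u=P_Au$, we have $\theta=Yv$ for the unit vector $v=Y^\top u/\sqrt{\lambda'}$. Hence
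$$\|P_G\theta\|^2\le\Gamma,\qquad\sum_{i\in A}(\theta_i-\theta_{\rm med})^2\ge\|P_A\theta\|^2=\lambda'>\lambda.$$
In particular, the rates are not all zero. So each pass removes an index, and a phase has at most $n$ passes.

At least $n/2-\tilde b=\chi n/2$ indices of $G$ lie weakly on each side of $\theta_{\rm med}$. The mean $\bar\theta_G$ of $\theta$ over $G$ therefore satisfies $\frac{\chi n}2(\theta_{\rm med}-\bar\theta_G)^2\le\Gamma$. It follows that
$$\sum_{i\in G}(\theta_i-\theta_{\rm med})^2=\|P_G\theta\|^2+|G|(\theta_{\rm med}-\bar\theta_G)^2\le\frac{3\Gamma}\chi.$$

Suppose that $\lambda\ge9\Gamma/\chi^2$. In every pass of this phase, $G$ receives at most a fraction $\chi/3$ of the total score increase. Scores never exceed $1$, so
$$n-|A|\le\sum_ia_i\le\frac{\sum_{i\notin G}a_i}{1-\chi/3}\le\frac{\tilde b}{1-\chi/3}\le\Big(1+\frac\chi2\Big)\tilde b.$$
Such a phase never restarts. This proves the lemma and the bound on the number of passes. ∎

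### B.2 Completing the history

**Lemma 9.** *Consider a phase with threshold $\lambda$ that produces the outputs at times $t',\dots,t''$. Let $A$ be the active set at its last output. There are vectors $\tilde y_0,\dots,\tilde y_{t''}$, with $\tilde y_t=\hat y_t$ for $t'\le t\le t''$, such that every nonempty $S\subseteq A$ satisfies*
$$\sum_{t=0}^{t''}\|\tilde y_t-\bar y_{S,t}\|^2\le\lambda\Big(\frac1{|S|}-\frac1n\Big).$$

*Proof.* Let $A'$ be the active set at the output of time $t'$. For $t<t'$, put $\tilde y_t=\bar y_{A',t}$ and, within this proof, redefine $U_t=P_{A'}Y_t$. We claim that, on entering step 4 at time $t\in[t',t'']$:

- (a) $M=\lambda P-\sum_{l<t}U_lU_l^\top\succeq0$.
- (b) For $l<t$, we have $PU_l=U_l$, and row $i$ of $U_l$ equals $y_{i,l}-\tilde y_l$ for every active $i$.

We also claim that, after step 4, both statements hold with $l\le t$.

At $t=t'$, (a) and (b) follow from the initialization or from step 3, because $P_{A'}QP_{A'}\preceq\lambda P_{A'}\preceq\lambda P$. Shrinking the active set preserves them. It remains to check step 4.

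Write $A$ for the current active set and $B=P_AMP_A$. By (b), $P_AU_l=P_AY_l$ for $l<t$. The exit condition of the loop then gives
$$B=\lambda P_A-P_AQP_A+P_AY_tY_t^\top P_A\succeq P_AY_tY_t^\top P_A.$$
Thus the columns of $P_AY_t$ lie in the range of $B$. Using $B^+=P_AB^+P_A$, we get
$$P_AU_t=BB^+P_AY_t=P_AY_t.$$
So the rows of $Y_t-U_t$ indexed by $A$ are all equal, and their common value is $\hat y_t$. Also $PM=M$, so $PU_t=U_t$. This proves (b) for $l=t$. Next,
$$U_tU_t^\top=MB^+(P_AY_tY_t^\top P_A)B^+M\preceq MB^+M\preceq M.$$
The last inequality holds because $B^+MB^+=B^+BB^+=B^+$, which makes $M^{1/2}B^+M^{1/2}$ an orthogonal projection. This proves (a) after the update, and hence the claim.

At time $t''$, (a) gives $\sum_{t\le t''}U_tU_t^\top\preceq\lambda P$. Let $w=\mathbf 1_S/|S|$. By (b), $U_t^\top w=\bar y_{S,t}-\tilde y_t$. Since $w^\top Pw=1/|S|-1/n$, the lemma follows. ∎

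### B.3 Combining the phases

Number the phases that produce outputs $1,\dots,k$. Let phase $j$ have threshold $\lambda_j$, last output time $t_j$, and active set $A_j$ at that output. Let $\tilde y^{(j)}$ be its sequence from Lemma 9. Note that $t_k=N-1$. For a sequence $v$, write $\|v\|_{\le t}=(\sum_{l\le t}\|v_l\|^2)^{1/2}$.

Each of the sets $A_1,\dots,A_k,G$ misses at most $(1+\chi/2)\tilde b$ indices. So the intersection $S$ of any two of them has $n-|S|\le3\tilde b$ and $|S|\ge n-(2+\chi)\tilde b\ge\chi n/2$. Hence
$$\frac1{|S|}-\frac1n\le\omega^2:=\frac{6\tilde b}{\chi n^2}.$$

Applying Lemma 9 to phases $j$ and $j+1$ with $S=A_j\cap A_{j+1}$ gives
$$\|\tilde y^{(j)}-\tilde y^{(j+1)}\|_{\le t_j}\le\omega\big(\sqrt{\lambda_j}+\sqrt{\lambda_{j+1}}\big).$$
Now let $S=A_k\cap G$. The vector $\mathbf 1_S/|S|-\mathbf 1_G/|G|$ lies in the range of $P_G$ and has squared norm $1/|S|-1/|G|\le\omega^2$. Therefore $\|\bar y_S-\bar y_G\|_{\le t_k}\le\omega\sqrt\Gamma$, and Lemma 9 gives
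$$\|\tilde y^{(k)}-\bar y_G\|_{\le t_k}\le\omega\big(\sqrt{\lambda_k}+\sqrt\Gamma\big).$$

For every $t$, the following sum telescopes:
$$\hat y_t-\tilde y^{(k)}_t=\sum_{j<k:\ t\le t_j}\big(\tilde y^{(j)}_t-\tilde y^{(j+1)}_t\big).$$
By the triangle inequality, $\lambda_{j+1}\ge4\lambda_j$ and Lemma 8,
$$\|\hat y-\bar y_G\|_{\le N-1}\le\omega\Big(2\sum_{j=1}^k\sqrt{\lambda_j}+\sqrt\Gamma\Big)\le\omega\big(4\sqrt{\lambda_k}+\sqrt\Gamma\big)\le\frac{25\,\omega}\chi\sqrt{\max\{\lambda_0,\Gamma\}}.$$
Squaring proves Theorem 1. ∎

## C Lower Bounds

### C.1 Proof of Theorem 3

Take $d=1$, $x_0=0$, and the sample loss $\frac L2x^2-\xi x$. We compare two instances.

- In instance 0, all honest data equal $0$, so $F'(x)=Lx$.
- In instance 1, all clients are honest and the data have overall mean $\mu$, so $F'(x)=Lx-\mu$. The initial gap is at most $\Delta_0$ when $\mu^2\le2L\Delta_0$.

Whenever the two executions return the same $\hat x$, their errors sum to
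$$(L\hat x)^2+(L\hat x-\mu)^2\ge\mu^2/2.\tag{13}$$

*(i) Heterogeneity.* Let $\mu^2=\min\{\beta\zeta^2,2L\Delta_0\}$. In instance 1, give $b$ clients the constant data $\mu/\beta$, and give the others $0$. The heterogeneity is at most $\mu^2/\beta\le\zeta^2$. In instance 0, those $b$ clients are Byzantine and act as they do in instance 1. The executions coincide, so by (13) one expected error is at least $\mu^2/4$.

*(ii) Noise.* Let $\alpha=\beta/(4KJ)$ and $\mu^2=\min\{\alpha\sigma^2,2L\Delta_0\}$. In instance 1, each data point is a *spike* of value $\mu/\alpha$ with probability $\alpha$, and is $0$ otherwise. The variance is at most $\mu^2/\alpha\le\sigma^2$, and there is no heterogeneity.

Draw each client's data stream for instance 1 in advance. Let $\mathcal B$ be the set of clients with a spike among their first $KJ$ points. Then $\mathbb E|\mathcal B|\le b/4$, so $|\mathcal B|\le b$ with probability at least $3/4$. In that case, in instance 0, the clients in $\mathcal B$ are Byzantine and run the honest protocol on these streams. Otherwise, instance 0 has no Byzantine client. This choice is independent of the client sampling.

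Couple the two executions by using the same samples of clients and the same coins. When $|\mathcal B|\le b$, they coincide unless some client draws a spike after its $J$-th participation. The expected number of such spikes is
$$n\alpha K\,\mathbb E(X-J)_+=\frac b{4J}\,\mathbb E(X-J)_+\le\frac14.$$
So the executions coincide with probability at least $1/2$. By (13), one expected error is at least $\mu^2/8$. If it is that of instance 0, averaging gives a fixed choice of streams, and hence a fixed Byzantine set, with at least this error.

The larger of the bounds from (i) and (ii) proves the theorem. ∎

### C.2 Proof of Corollary 2

For the upper bound, use Corollary 1, or return $x_0$ when $2L\Delta_0$ is the smaller guarantee. Condition (i) lets us drop $\zeta^2$ from the square root. This is immediate if $\zeta^2\le\sigma^2/K$, and follows from (8) if $1/\hat n\le\beta$.

For the lower bound, we use two published results. Both concern randomized algorithms on $L$-smooth functions with initial gap $\Delta_0$, in the worst case over the dimension. They hold for $\epsilon\le c\sqrt{L\Delta_0}$, where $c>0$ is an absolute constant.

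- With exact gradients, finding $x$ with $\|\nabla F(x)\|\le\epsilon$ with probability at least $1/2$ takes $\Omega(L\Delta_0/\epsilon^2)$ queries (Carmon et al., 2020).
- With an unbiased gradient oracle of variance at most $\sigma^2$, reaching $\mathbb E\|\nabla F(x)\|\le\epsilon$ takes $\Omega(L\Delta_0\sigma^2/\epsilon^4)$ queries (Arjevani et al., 2023).

Let all clients be honest and identical. A single-point algorithm then queries at most $T$ points and makes at most $K\hat nT$ oracle calls. The two results give lower bounds of order
$$\frac{L\Delta_0}T\qquad\text{and}\qquad\min\Big\{L\Delta_0,\sqrt{\frac{L\Delta_0\sigma^2}{K\hat nT}}\Big\}.$$
Under condition (ii), Section 5.1 provides a valid $J\le3(1+\bar T)$. Theorem 3 then gives a lower bound of order $\min\{L\Delta_0,\mathcal E\}$. The largest of these three bounds is at least a third of their sum, which proves the corollary. ∎
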